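\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Vector contraction with multipliers on both sides]{Vector-contraction inequalities with $p$-stable and general symmetric multipliers on both sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zatarain-Vera \cite{ZV} bounded Rademacher averages of $\ell_p$-Lipschitz functions by $p$-stable averages, for $1<p<2$. We prove that the Rademacher variables can themselves be replaced by $p$-stable ones, with the optimal constant $1$. This can enlarge the left side by a factor of order $n^{1/p}$. A version for tail probabilities holds for all $0<p\leq 2$, with constants independent of $p$. We then give, for every norm on $\R^K$, a necessary and sufficient condition for two families of independent symmetric integrable multipliers to satisfy a vector-contraction inequality. The condition determines the best constant up to a universal factor.
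\end{abstract}

\maketitle

Our results are stated in terms of one family of distributions and one order relation. We begin with the distributions.

\begin{definition}
Let $0<p\leq 2$. Throughout, $\theta$ denotes a nontrivial symmetric $p$-stable variable: $\E\exp(it\theta)=\exp(-\sigma^p|t|^p/2)$ for some $\sigma>0$. The variables $\theta_i$ and $\theta_{ik}$ are independent copies of $\theta$.
\end{definition}

For $v\in\ell_p$ the series $\sum_k v_k\theta_k$ converges almost surely, and
\begin{equation}\label{stability}
    \sum_k v_k\theta_k\stackrel{d}{=}\|v\|_p\,\theta .
\end{equation}
If $p<2$, then $t^p\,\PP(|\theta|>t)$ has a finite positive limit as $t\to\infty$, so $\theta$ is integrable only when $p>1$. See \cite[Chapter 5]{LT}.

\begin{definition}
For an integrable variable $\xi$ and $t\geq 0$ put
\[
    \pi_\xi(t)=\E(|\xi|-t)_+=\int_t^\infty \PP(|\xi|>x)\,dx,
\]
with the norm in place of $|\cdot|$ if $\xi$ is vector valued. For symmetric integrable real variables we write $\xi\preceq\eta$ if $\pi_\xi(t)\leq\pi_\eta(t)$ for all $t\geq0$.
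\end{definition}

This is the usual convex order. Indeed, the even part of a convex Lipschitz function $F$ on $\R$ is a constant plus a positive mixture of the functions $(|x|-t)_+$, so $\xi\preceq\eta$ gives $\E F(\xi)\leq\E F(\eta)$. Suppose that each of the vectors $V,X$ in $\R^K$ has independent symmetric integrable coordinates. Changing one coordinate at a time, we get
\begin{equation}\label{convex}
    V_k\preceq X_k\ \text{ for all }k\quad\Longrightarrow\quad \E F(V)\leq \E F(X)\ \text{ for all convex Lipschitz }F.
\end{equation}
We also need L\'evy's inequalities.

\begin{theorem}[See {\cite[Proposition 2.3]{LT}}]\label{levy}
Let $\eta_1,\dots,\eta_N$ be independent symmetric vectors in a finite-dimensional normed space, with partial sums $T_k$. For $t>0$, both $\PP(\max_k\|T_k\|>t)$ and $\PP(\max_k\|\eta_k\|>t)$ are at most $2\PP(\|T_N\|>t)$. The same holds with $\geq t$ in place of $>t$.
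\end{theorem}

When an index set $S$ is infinite, the expectation or tail probability of a supremum over $S$ means the supremum of that quantity over finite subsets of $S$. For countable $S$ this is the usual meaning. In the proofs we may therefore take $S$ finite.

In learning theory, contraction inequalities remove a Lipschitz loss from an average with independent signs $\epsilon_i$. The scalar inequality is in \cite[Theorem 4.12]{LT}. Maurer \cite{Maurer} treated losses that are Lipschitz on $\ell_2$, and his argument was carried over to $\ell_p$ as follows.

\begin{theorem}[Zatarain-Vera \cite{ZV}]\label{ZV}
Let $1<p<2$, and let $\psi_i:S\to\R$ and $\phi_i:S\to\ell_p$, $1\leq i\leq n$, satisfy
\begin{equation}\label{lip}
    \psi_i(s)-\psi_i(s')\leq\|\phi_i(s)-\phi_i(s')\|_p\qquad (s,s'\in S).
\end{equation}
Then, with $C$ depending only on the law of $\theta$,
\[
    \E\sup_{s\in S}\sum_i\epsilon_i\psi_i(s)\leq C\,\E\sup_{s\in S}\sum_{i,k}\theta_{ik}\phi_i(s)_k .
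\]
\end{theorem}

The proof gives $C=1/\E|\theta|$, and a two-point set shows that this constant cannot be lowered. The left side, however, can be made much larger. We prove the following.

\begin{itemize}
\item Under the same hypotheses (Theorem \ref{main}(i)),
\begin{equation}\label{headline}
    \E\sup_{s\in S}\sum_i\theta_i\psi_i(s)\leq \E\sup_{s\in S}\sum_{i,k}\theta_{ik}\phi_i(s)_k .
\end{equation}
\item There is a comparison of tails for every $0<p\leq2$ (Theorem \ref{main}(ii)). It covers the range $p\leq1$, where the argument of \cite{ZV} stops.
\item For any norm on $\R^K$, and any independent symmetric integrable multipliers on the two sides, the inequality is equivalent, up to a universal factor, to a comparison of real random variables (Theorem \ref{general}). On $\ell_p$, $1<p<2$, this identifies all the symmetric laws that can replace $\theta$ in \eqref{headline} at the cost of a constant (Corollary \ref{same}).
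\end{itemize}

To compare \eqref{headline} with Theorem \ref{ZV}, write $\theta_i=\epsilon_i|\theta_i|$. By Jensen's inequality the left side of \eqref{headline} is at least $\E|\theta|\cdot\E\sup_s\sum_i\epsilon_i\psi_i(s)$, so we recover Theorem \ref{ZV} with its best constant. If $S=\{1,\dots,n\}$ and $\psi_i(s)=\one_{\{s=i\}}$, the Rademacher average is at most $1$, while the left side of \eqref{headline} is $\E\max_i\theta_i$, which has order $n^{1/p}$.

Several other results are close to ours. The vector-contraction inequalities of Foster and Rakhlin \cite{FR}, for $\ell_p$ norms and worst-case complexities, and of Lei, Yang, Ying and Zhou \cite[Theorem E.1]{Lei}, for convex functions of the supremum, keep signs on the left. Khribch and Ch\'erief-Abdellatif \cite{KC} allow general multipliers for scalar contractions. For $p=2$, Theorem \ref{main}(i) is a case of the Sudakov--Fernique inequality in the form given by Vitale \cite{Vitale}. That inequality is well known to have no analogue for $p<2$, and the Slepian-type results of Samorodnitsky and Taqqu \cite{ST} impose conditions on the L\'evy measures. Most recently, Bednorz and Martynek \cite{BM}, building on Zhao \cite{Zhao}, passed from a comparison of linear forms to convex order when the dominating multipliers have log-concave tails. For such multipliers their theorem offers another route to the sufficiency part of Theorem \ref{general}. It does not apply to stable laws with $p<2$, and Theorem \ref{general} assumes nothing about the shape of the tails.

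As in \cite{MZ,Maurer,ZV}, we exchange one multiplier at a time and use symmetry to pass to pairs of points. With a sign on the left there is a single optimal pair, and a first-moment estimate finishes the proof. With a general multiplier the optimal pair changes with the size of the multiplier, and all these pairs must be handled together. The next two propositions prepare for this; the second is needed only for general multipliers. The first is a form of Hoffmann-J{\o}rgensen's inequality, proved by the usual stopping argument (compare \cite[Section 6.2]{LT}).

\begin{proposition}\label{HJ}
In the setting of Theorem \ref{levy}, suppose that the $\eta_k$ are integrable. Let $T=T_N$, $t>0$ and $\alpha=\PP(\|T\|>t)$. Then
\[
    (1-2\alpha)\,\pi_T(t)\leq 4\alpha t+\sum_k\pi_{\eta_k}(t).
\]
\end{proposition}

\begin{proof}
Let $\tau$ be the first $k$ with $\|T_k\|>t$. If there is none, $(\|T\|-t)_+=0$. On $\{\tau=k\}$,
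\[
    (\|T\|-t)_+\leq t+(\|\eta_k\|-t)_++\|T-T_k\|.
\]
The last term is independent of $\{\tau=k\}$, and by Jensen's inequality its mean is at most $\E\|T\|\leq t+\pi_T(t)$. Since $\PP(\tau\leq N)\leq2\alpha$, we obtain $\pi_T(t)\leq 2\alpha(2t+\pi_T(t))+\sum_k\pi_{\eta_k}(t)$.
\end{proof}

Let $\xi$ be symmetric, integrable and not almost surely zero. The function $\pi_\xi$ is continuous, tends to $0$, and is strictly decreasing while positive. So we can define $0=t_0<t_1<\cdots$ and $\delta_1,\delta_2,\dots$ by
\begin{equation}\label{levels}
    \pi_\xi(t_j)=m_j:=4^{-j}\E|\xi|\quad(j\geq0),\qquad \delta_j=m_j/t_j\quad(j\geq1).
\end{equation}
From $m_1\geq\E|\xi|-t_1$ we get $\delta_1\leq1/3$, and clearly $\delta_{j+1}\leq\delta_j/4$.

Convex order gives no lower bound on tail probabilities, because a large mean can come from a very rare event. The next proposition repairs this by redistributing the rare large values of each coordinate. A norm is called unconditional if it is invariant under changes of sign of the coordinates.

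\begin{proposition}\label{spread}
Let $\xi$ be as above, let $\|\cdot\|$ be an unconditional norm on $\R^K$, and let $X=(X_1,\dots,X_K)$ have independent symmetric integrable coordinates. Suppose that $\|v\|\xi\preceq\ip{X}{v}$ for all $v\in\R^K$. Then for any unit vectors $v_1,v_2,\dots$ there is a vector $V$ with independent symmetric coordinates $V_k\preceq X_k$ such that, for every $j\geq1$,
\begin{equation}\label{spreadeq}
    \PP\bigl(|\ip{X}{v_j}|\geq t_j/2\bigr)+\PP\bigl(|\ip{V}{v_j}|\geq t_j/2\bigr)\geq\frac{\delta_j}{34}.
\end{equation}
\end{proposition}

\begin{proof}
The signs of the coordinates $v_{jk}$ of $v_j$ do not affect \eqref{spreadeq}, so assume $v_{jk}\geq0$. The dual norm is also unconditional. Hence there are vectors $w_j$ of dual norm $1$, with nonnegative coordinates, such that $\ip{v_j}{w_j}=1$. We pass to a slowly varying majorant, a standard device, and put
\[
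    z_j=\sum_{l\geq0}2^{-l}w_{j+l},\qquad b_{jk}=m_jz_{jk}/8 .
\]
Then $z_j=w_j+z_{j+1}/2$, and $z_j$ has dual norm at most $2$. Therefore
\begin{equation}\label{envelope}
    z_{jk}\geq w_{jk},\qquad \ip{v_j}{z_j}\leq2,\qquad b_{j+1,k}\leq b_{jk}/2 .
\end{equation}
When $v_{jk}>0$ let $x_{jk}=t_j/(2v_{jk})$, and define
\[
    B_j=\{k:\ v_{jk}>0,\ \pi_{X_k}(x_{jk})\geq b_{jk}\},\qquad
    q_{jk}=\frac{b_{jk}}{2x_{jk}}=\frac{\delta_jv_{jk}z_{jk}}{8}\quad(k\in B_j).
\]
Take the $V_k$ independent and symmetric, with the law of $|V_k|$ putting mass $q_{jk}$ at $x_{jk}$ for each $j$ such that $k\in B_j$, and the remaining mass at $0$. Masses at coinciding points are added. This is possible because $q_{jk}\leq\delta_j/4$ and $\sum_j\delta_j<1$.

To check that $V_k\preceq X_k$, fix $x\geq0$ and let $J=\{j:k\in B_j,\ x_{jk}>x\}$. If $J$ is empty, then $\pi_{V_k}(x)=0$. Otherwise let $j_0=\min J$. By \eqref{envelope},
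\[
    \pi_{V_k}(x)\leq\sum_{j\in J}q_{jk}x_{jk}=\frac12\sum_{j\in J}b_{jk}\leq b_{j_0k}\leq\pi_{X_k}(x_{j_0k})\leq\pi_{X_k}(x).
\]

Now fix $j$. Suppose first that $\sum_{k\in B_j}v_{jk}w_{jk}\geq1/2$. Then $\sum_{k\in B_j}q_{jk}\geq\delta_j/16$, and independence gives
\[
    \PP\Bigl(\max_k|v_{jk}V_k|\geq t_j/2\Bigr)\geq1-e^{-\delta_j/16}\geq\delta_j/17 .
\]
By Theorem \ref{levy} the second term in \eqref{spreadeq} is at least $\delta_j/34$.

In the opposite case, let $u$ be obtained from $v_j$ by setting the coordinates in $B_j$ to zero, and let $T=\ip{X}{u}$. Then $\|u\|\geq\ip{u}{w_j}>1/2$, so the hypothesis gives $\pi_T(t_j/2)\geq m_j/2$. By the definition of $B_j$,
\[
    \sum_k\pi_{u_kX_k}(t_j/2)=\sum_{k:u_k>0}u_k\,\pi_{X_k}(x_{jk})\leq\sum_kv_{jk}b_{jk}\leq m_j/4 .
\]
Put $\alpha=\PP(|T|>t_j/2)$. If $\alpha\leq1/2$, Proposition \ref{HJ} yields
\[
    (1-2\alpha)m_j/2\leq2\alpha t_j+m_j/4,
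\]
whence $m_j/4\leq\alpha(2t_j+m_j)\leq3\alpha t_j$. Thus $\alpha\geq\delta_j/12$, which is also true if $\alpha>1/2$. After reordering the coordinates, $T$ is a partial sum of $\ip{X}{v_j}$. By Theorem \ref{levy} the first term in \eqref{spreadeq} is at least $\delta_j/24$.
\end{proof}

For a finite set $S$ and integrable random vectors $Y,Z$ in $\R^S$, write $Y\trianglelefteq Z$ if
\[
    \E\max_{s\in S}\bigl(Y(s)+f(s)\bigr)\leq\E\max_{s\in S}\bigl(Z(s)+f(s)\bigr)\quad\text{for every }f:S\to\R .
\]
This relation is preserved when both vectors are multiplied by the same positive number. Part (i) of the next lemma is the induction used in \cite{MZ,Maurer,ZV}. Part (ii) is a variant of the tensorization argument of J.~Liu presented in \cite{vH}.

\begin{lemma}\label{tensor}
Let $S$ be finite, and let each of $(Y_i)$ and $(Z_i)$ be a sequence of independent integrable vectors in $\R^S$.
\begin{enumerate}
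\item[(i)] If $Y_i\trianglelefteq Z_i$ for all $i\leq n$, then $\sum_{i\leq n}Y_i\trianglelefteq\sum_{i\leq n}Z_i$.
\item[(ii)] Let the $Y_i$ be copies of $Y$ and the $Z_i$ copies of $Z$. Suppose that for all $n$ and all nonempty $U\subset S^n$,
\[
    \E\max_{(s_i)\in U}\sum_{i\leq n}Y_i(s_i)\leq\E\max_{(s_i)\in U}\sum_{i\leq n}Z_i(s_i).
\]
Then $Y\trianglelefteq Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take the two sequences independent of each other. For $l=1,\dots,n$, condition on the vectors with index different from $l$, and apply $Y_l\trianglelefteq Z_l$ with the function $f+\sum_{i<l}Z_i+\sum_{l<i\leq n}Y_i$.

(ii) Fix $f$ and $\gamma>0$. Let $\hat s(y)$ be the first maximizer of $y+f$ in some ordering of $S$, and let $a=\E f(\hat s(Y))$. Consider the nonempty set
\[
    U_n=\Bigl\{(s_i)\in S^n:\ \sum_{i\leq n} f(s_i)\geq n(a-\gamma)\Bigr\}.
\]
For $U=U_n$ the right side of the hypothesis is at most $n(\E\max(Z+f)-a+\gamma)$. By the strong law of large numbers, almost surely $(\hat s(Y_i))_{i\leq n}\in U_n$ for all large $n$, and so
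\[
    \liminf_n\frac1n\max_{(s_i)\in U_n}\sum_{i\leq n}Y_i(s_i)\geq\E\,Y(\hat s(Y))=\E\max(Y+f)-a .
\]
The variables on the left are bounded in modulus by the uniformly integrable averages $\frac1n\sum_{i\leq n}\max_s|Y_i(s)|$. Fatou's lemma now gives $\E\max(Y+f)\leq\E\max(Z+f)+\gamma$, and $\gamma$ was arbitrary.
\end{proof}

We can now exchange a single multiplier.

\begin{lemma}\label{step}
Let $S$ be finite, let $\psi:S\to\R$, and let $\xi$ be a symmetric real variable.
\begin{enumerate}
\item[(i)] Let $Z$ be a symmetric random vector in $\R^S$, with $Z$ and $\xi\psi$ integrable. If
\begin{equation}\label{increments}
    \PP\bigl(|\xi|\,|\psi(s)-\psi(s')|>x\bigr)\leq\PP\bigl(|Z(s)-Z(s')|>x\bigr)
\end{equation}
for all $s,s'\in S$ and $x\geq0$, then $\xi\psi\trianglelefteq Z$.
\item[(ii)] Let $\xi$ be integrable, let $\|\cdot\|$ be any norm on $\R^K$, and let $X$ have independent symmetric integrable coordinates, with $\|v\|\xi\preceq\ip{X}{v}$ for all $v$. If $\phi:S\to\R^K$ satisfies $\psi(s)-\psi(s')\leq\|\phi(s)-\phi(s')\|$ for all $s,s'$, then $\xi\psi\trianglelefteq546\ip{X}{\phi}$.
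\end{enumerate}
\end{lemma}

\begin{proof}
Fix $f$. For any symmetric integrable vector $W$ in $\R^S$, adding the maxima of $W+f$ and $-W+f$ gives
\begin{equation}\label{pairs}
    2\,\E\max_s\bigl(W(s)+f(s)\bigr)=\E\max_{s,s'}\bigl(|W(s)-W(s')|+f(s)+f(s')\bigr).
\end{equation}

(i) Fix $t\in\R$. Each of the events $\{|\xi|\,|\psi(s)-\psi(s')|+f(s)+f(s')>t\}$ is increasing in the single variable $|\xi|$. These events are therefore nested, and their union is one of them. Since \eqref{increments} is trivial for $x<0$, we obtain
\begin{align*}
    &\PP\Bigl(\max_{s,s'}\bigl(|\xi|\,|\psi(s)-\psi(s')|+f(s)+f(s')\bigr)>t\Bigr)\\
    &\qquad=\max_{s,s'}\PP\bigl(|\xi|\,|\psi(s)-\psi(s')|+f(s)+f(s')>t\bigr)\\
    &\qquad\leq\max_{s,s'}\PP\bigl(|Z(s)-Z(s')|+f(s)+f(s')>t\bigr)\\
    &\qquad\leq\PP\Bigl(\max_{s,s'}\bigl(|Z(s)-Z(s')|+f(s)+f(s')\bigr)>t\Bigr).
\end{align*}
The expectations of the two maxima are ordered in the same way, and \eqref{pairs} gives the claim.

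(ii) If $\xi=0$, this is Jensen's inequality. Otherwise we use the notation \eqref{levels}. Replace $\|v\|$ by the largest norm of a vector $(\pm v_1,\dots,\pm v_K)$. Both hypotheses survive, because the norm increases and the law of $\ip{X}{v}$ does not depend on the signs. So we may assume that the norm is unconditional. Define
\begin{align*}
    G(r)&=\max_{s,s'}\bigl(r\|\phi(s)-\phi(s')\|+f(s)+f(s')\bigr),& r&\geq0,\\
    H(x)&=\max_{s,s'}\bigl(|\ip{x}{\phi(s)-\phi(s')}|+f(s)+f(s')\bigr),& x&\in\R^K .
\end{align*}
Both are convex and Lipschitz, $G$ is nondecreasing, and $H\geq G(0)$.

For each $j\geq1$ choose a pair attaining $G(t_j/2)$, and write its difference $\phi(s)-\phi(s')$ as a nonnegative multiple of a unit vector $v_j$. Then $|\ip{x}{v_j}|\geq t_j/2$ implies $H(x)\geq G(t_j/2)$. With $\Delta_j=G(t_j/2)-G(t_{j-1}/2)\geq0$, it follows that
\[
    H(x)\geq G(0)+\sum_{j\geq1}\Delta_j\one_{\{|\ip{x}{v_j}|\geq t_j/2\}} .
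\]
Let $V$ be given by Proposition \ref{spread}. By \eqref{convex} and \eqref{spreadeq},
\[
    \E H(X)\geq\frac{\E H(X)+\E H(V)}{2}\geq G(0)+\sum_{j\geq1}\Delta_j\frac{\delta_j}{68}=\E G(|\zeta|).
\]
Here $\zeta$ is symmetric, $|\zeta|$ takes values in $\{t_j/2:j\geq0\}$, and $\PP(|\zeta|\geq t_j/2)=\delta_j/68$ for $j\geq1$. It is integrable because $\sum_j m_j<\infty$. For $t_{j-1}\leq t<t_j$,
\[
    \pi_{546\zeta}(t)\geq(273t_j-t_j)\frac{\delta_j}{68}=4m_j=\pi_\xi(t_{j-1})\geq\pi_\xi(t),
\]
while $\pi_\xi(t)=0$ if $t\geq t_j$ for all $j$. Hence $\xi/546\preceq\zeta$. Since $G(|\cdot|)$ is convex, \eqref{pairs} gives
\begin{align*}
    2\,\E\max(\xi\psi/546+f)&\leq\E G(|\xi|/546)\leq\E G(|\zeta|)\\
    &\leq\E H(X)=2\,\E\max(\ip{X}{\phi}+f).\qedhere
\end{align*}
\end{proof}

We come to the two main theorems. The first strengthens Theorem \ref{ZV} and extends its range of exponents.

\begin{theorem}[Vector contraction with $p$-stable variables on both sides]\label{main}
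Let $0<p\leq2$, let $S$ be any set, and let $\psi_i:S\to\R$ and $\phi_i:S\to\ell_p$, $1\leq i\leq n$, satisfy \eqref{lip}.
\begin{enumerate}
\item[(i)] If $p>1$, then for every $f:S\to\R$,
\[
    \E\sup_{s\in S}\Bigl(\sum_i\theta_i\psi_i(s)+f(s)\Bigr)\leq\E\sup_{s\in S}\Bigl(\sum_{i,k}\theta_{ik}\phi_i(s)_k+f(s)\Bigr).
\]
Equality holds when $\phi_i(s)=\psi_i(s)v$ for a unit vector $v\in\ell_p$.
\item[(ii)] If also $|\psi_i(s)|\leq\|\phi_i(s)\|_p$ for all $i$ and $s$, then for any $0<p\leq 2$ and all $t,\lambda>0$,
\[
    \PP\Bigl(\sup_{s\in S}\Bigl|\sum_i\theta_i\psi_i(s)\Bigr|>(1+\lambda)t\Bigr)\leq\Bigl(2+\frac8\lambda\Bigr)\PP\Bigl(\sup_{s\in S}\Bigl|\sum_{i,k}\theta_{ik}\phi_i(s)_k\Bigr|>t\Bigr).
\]
\end{enumerate}
\end{theorem}

The extra condition in (ii) is a normalization. It holds if $\psi_i=h_i\circ\phi_i$ for $1$-Lipschitz functions with $h_i(0)=0$. It can always be arranged by subtracting from $\psi_i$ and $\phi_i$ their values at a fixed point of $S$.

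\begin{proof}
Put $Z_i(s)=\sum_k\theta_{ik}\phi_i(s)_k$. By \eqref{stability} and \eqref{lip}, the triple $(\theta_i,\psi_i,Z_i)$ satisfies \eqref{increments}. The inequality in (i) follows from Lemmas \ref{step}(i) and \ref{tensor}(i), and the case of equality from \eqref{stability}.

For (ii) we truncate, as in the classical tail comparisons for linear sums \cite[Chapter 3]{KW}. Adjoin to $S$ a point $o$ at which all $\psi_i$ and $\phi_i$ vanish. Then \eqref{increments} still holds. Write $\|\cdot\|$ for the maximum norm over $S\cup\{o\}$, and set
\[
    Y=\sum_i\theta_i\psi_i,\quad Z=\sum_iZ_i,\quad A_i=\{\|Z_i\|\leq t\},\quad q_i=\PP(A_i),\quad q=\prod_iq_i .
\]
Let $A=\bigcap_iA_i$. The event that $i$ is the first index with $\|Z_i\|>t$ is unchanged when we reverse the signs of all the other summands. On that event, at least one of the two resulting sums has norm greater than $t$. Hence
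\begin{equation}\label{bad}
    \PP(\{\|Z\|>t\}\cap A^c)\geq(1-q)/2 .
\end{equation}
This proves (ii) if $q=0$, so assume $q>0$.

The law of $\theta$ has no atoms. We can thus choose $r_i\in(0,\infty]$ so that $D_i=\{|\theta_i|\leq r_i\}$ has probability $q_i$. Let $D=\bigcap_iD_i$. For $d=|\psi_i(s)-\psi_i(s')|$ and $x\geq0$,
\begin{align*}
    \PP(d|\theta_i|>x\mid D_i)&=q_i^{-1}\bigl(\PP(d|\theta_i|>x)-1+q_i\bigr)_+\\
    &\leq q_i^{-1}\bigl(\PP(|Z_i(s)-Z_i(s')|>x)-1+q_i\bigr)_+\\
    &\leq\PP(|Z_i(s)-Z_i(s')|>x\mid A_i).
\end{align*}
So \eqref{increments} holds for the conditional laws. Given $D$ the $\theta_i$ are independent and symmetric, and so are the $Z_i$ given $A$. The conditioned $Z_i$ are bounded by $t$, and taking $s'=o$ shows that the conditioned $\theta_i\psi_i$ are too.

Apply Lemmas \ref{step}(i) and \ref{tensor}(i) to the conditional laws, with $f(o)=0$ and $f=-t$ on $S$. This gives
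\[
    \E\bigl[(\max_sY(s)-t)_+\bigm|D\bigr]\leq M:=\E\bigl[(\|Z\|-t)_+\bigm|A\bigr].
\]
Let $\alpha=\PP(\|Z\|>t\mid A)$ and $\beta=\PP(\|Y\|>(1+\lambda)t\mid D)$. Symmetry and Markov's inequality give $\beta\leq2M/(\lambda t)$, and Proposition \ref{HJ} gives $(1-2\alpha)M\leq4\alpha t$. Thus $(1-2\alpha)\beta\leq8\alpha/\lambda$, trivially so if $\alpha>1/2$. Since $\beta\leq1$, we get $\beta\leq(2+8/\lambda)\alpha$. Finally, by \eqref{bad},
\begin{align*}
    \PP(\|Y\|>(1+\lambda)t)&\leq1-q+q\beta\leq\Bigl(2+\frac8\lambda\Bigr)\Bigl(\frac{1-q}{2}+q\alpha\Bigr)\\
    &\leq\Bigl(2+\frac8\lambda\Bigr)\PP(\|Z\|>t).\qedhere
\end{align*}
\end{proof}

The second theorem dispenses with both the stability of the multipliers and the particular norm.

\begin{theorem}[Characterization of the admissible multipliers]\label{general}
Let $\|\cdot\|$ be any norm on $\R^K$. Let $\xi$ be symmetric and integrable, and let $X=(X_1,\dots,X_K)$ have independent symmetric integrable coordinates, not necessarily identically distributed. Let $\xi_i$ and $(X_{ik})_{k\leq K}$ be independent copies of $\xi$ and $X$. For $C>0$ consider the following statements.
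\begin{enumerate}
\item[$(\mathrm A_C)$] $\|v\|\xi\preceq C\ip{X}{v}$ for every $v\in\R^K$.
\item[$(\mathrm B_C)$] For all $n$, all sets $S$, and all $\psi_i:S\to\R$ and $\phi_i:S\to\R^K$ such that $\psi_i(s)-\psi_i(s')\leq\|\phi_i(s)-\phi_i(s')\|$ for $s,s'\in S$,
\[
    \E\sup_{s\in S}\sum_{i\leq n}\xi_i\psi_i(s)\leq C\,\E\sup_{s\in S}\sum_{i\leq n}\sum_{k\leq K}X_{ik}\phi_i(s)_k .
\]
\end{enumerate}
Then $(\mathrm B_C)$ implies $(\mathrm A_C)$, and $(\mathrm A_C)$ implies $(\mathrm B_{546C})$.
\end{theorem}

\begin{proof}
If $(\mathrm A_C)$ holds, apply Lemma \ref{step}(ii) to $CX$, and then Lemma \ref{tensor}(i).

Suppose that $(\mathrm B_C)$ holds. Let $\psi,\phi$ satisfy the Lipschitz condition on a finite set $S$. On any $U\subset S^n$, the functions that send $(s_1,\dots,s_n)$ to $\psi(s_i)$ and $\phi(s_i)$ satisfy it as well. So Lemma \ref{tensor}(ii) gives
\begin{equation}\label{necessary}
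    \xi\psi\trianglelefteq C\ip{X}{\phi}.
\end{equation}
Take a two-point set with $\psi=(0,\|v\|)$, $\phi=(0,v)$ and $f=(0,-t)$, where $t\geq0$. We get $\E(\|v\|\xi-t)_+\leq\E(C\ip{X}{v}-t)_+$, which by symmetry is $(\mathrm A_C)$.
\end{proof}

When $\xi$ is a sign, $(\mathrm A_C)$ reduces to $\|v\|\leq C\,\E|\ip{X}{v}|$, the Khintchine-type inequality behind \cite{Maurer,ZV}. The condition is also explicit on $\ell_p$ when the two sides use the same law.

\begin{corollary}\label{same}
Let $1<p<2$. Let $\xi$ be symmetric, integrable and nontrivial, and let the $X_k$ be independent copies of $\xi$. Put $h(t)=t^{p-1}\E(|\xi|-t)_+$. Then $(\mathrm B_C)$ holds for the $\ell_p$ norm, with some $C$ independent of $K$, if and only if there is an $A\geq1$ such that
\begin{equation}\label{almost}
    h(r)\leq A\,h(t)\qquad\text{whenever }0<r\leq t .
\end{equation}
\end{corollary}

\begin{proof}
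Assume \eqref{almost}. Let $\|v\|_p=1$, $T=\ip{X}{v}$ and $N(x)=\sum_k\PP(|v_kX_k|>x)$. For $t>0$,
\[
    \int_t^\infty N(x)\,dx=t^{1-p}\sum_{k:v_k\neq0}|v_k|^p\,h(t/|v_k|)\geq\pi_\xi(t)/A .
\]
By Theorem \ref{levy}, $\PP(|T|>x)\geq\frac12(1-e^{-N(x)})\geq\frac14\min\{N(x),1\}$. Let $t^*=\inf\{x\geq t:N(x)\leq1\}$. Since $\pi_\xi$ is $1$-Lipschitz,
\[
    4\pi_T(t)\geq t^*-t+\pi_\xi(t^*)/A\geq\pi_\xi(t)/A .
\]
By continuity $4A\pi_T\geq\pi_\xi$ at $t=0$ as well. As $\pi_{cT}\geq c\,\pi_T$ for $c\geq1$, we obtain $(\mathrm A_{4A})$, and Theorem \ref{general} applies.

Conversely, assume $(\mathrm B_C)$, and hence $(\mathrm A_C)$, for every $K$. Choose $L\geq1$ with $C^2L^{p-2}\leq2-p$. Fix $t>0$. It suffices to prove \eqref{almost} for a point $r\in(0,t]$ that maximizes $h$ on $[0,t]$. Choose an integer $K$ with $K^{1/p}=\rho t/r$ and $L\leq\rho\leq2L$. Write $X_k=X_k'+X_k''$, where $X_k'$ is $X_k$ clipped to $[-t,t]$. Then
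\[
    \E|X_k''|=\pi_\xi(t),\qquad \E(X_k')^2\leq2\int_0^t\pi_\xi(x)\,dx\leq\frac{2h(r)t^{2-p}}{2-p}.
\]
Use $(\mathrm A_C)$ with $v=K^{-1/p}(1,\dots,1)$, together with the bound $(|a+b|-r)_+\leq a^2/(4r)+|b|$. The $X_k'$ are independent and centered, so
\begin{align*}
    \pi_\xi(r)&\leq\frac{C^2K^{1-2/p}h(r)t^{2-p}}{2(2-p)r}+CK^{1-1/p}\pi_\xi(t)\\
    &=\frac{C^2\rho^{p-2}}{2(2-p)}\,\pi_\xi(r)+C\rho^{p-1}r^{1-p}h(t).
\end{align*}
The first term is at most $\pi_\xi(r)/2$. Hence $h(r)\leq2C(2L)^{p-1}h(t)$.
\end{proof}

For example, Student's law with $a>1$ degrees of freedom is admissible exactly when $a\leq p$. Condition \eqref{almost} also forces $\pi_\xi(t)\geq c\min\{1,t^{1-p}\}$ for some $c>0$, so $\theta\preceq C'\xi$ for some $C'$. In this sense the $p$-stable law is the lightest one that can stand on both sides.

One might conjecture two further extensions: that \eqref{headline} survives for vector-valued $\psi_i$, and that Theorem \ref{general} survives for dependent coordinates. Both are false.

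For the first, let $1<p<2$. Let $C_m$ be the best constant in
\[
    \E\sup_{s\in S}\sum_i\sum_{l\leq m}\theta_{il}\psi_i(s)_l\leq C_m\,\E\sup_{s\in S}\sum_{i,k}\theta_{ik}\phi_i(s)_k ,
\]
where now $\psi_i:S\to\R^m$ and $\|\psi_i(s)-\psi_i(s')\|_p\leq\|\phi_i(s)-\phi_i(s')\|_p$. We claim that
\[
    2^{1-2/p}m^{1/p}\leq C_m\leq m^{1/p}.
\]
For the upper bound, apply \eqref{headline} to the $nm$ functions $\psi_i(\cdot)_l$, using each $\phi_i$ $m$ times, and combine the multipliers by \eqref{stability}. For the lower bound, take $S=\{0,\pm1,\dots,\pm m\}$ and $c=2^{2/p-1}$. Let $\psi$, $\phi$ and $f$ vanish at $0$, and put
\[
    \psi(\pm l)=\pm e_l,\qquad \phi(\pm l)=\pm c\,2^{-m/p}(\omega_l)_{\omega\in\{-1,1\}^m},\qquad f(\pm l)=-t .
\]
The nonzero distances are $1$, $2$, $2^{1/p}$ for $\psi$, and respectively $c$, $2c$, $2^{1/p}$ for $\phi$. So the Lipschitz condition holds, and Lemma \ref{tensor}(ii) gives
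\[
    \E\Bigl(\max_{l\leq m}|\theta_l|-t\Bigr)_+\leq\E\Bigl(C_mc\,2^{-m/p}\sum_{k\leq2^m}|\theta_k|-t\Bigr)_+ .
\]
Regularly varying tails of independent nonnegative variables add asymptotically \cite[Section VIII.8]{Feller}. As $t\to\infty$, the two sides are therefore equivalent to $m\pi_\theta(t)$ and $(C_mc)^p\pi_\theta(t)$, which proves the claim.

For the second, take the $\ell_\infty$ norm on $\R^K$, $K\geq2$. Let $J$ take the value $l$ with probability $(2K)^{-l}$ for $1\leq l\leq K$, and the value $0$ otherwise. With signs $\epsilon_0,\dots,\epsilon_K$ independent of $J$, put
\[
    \xi=\epsilon_0K^J\one_{\{J\geq1\}},\qquad X_k=\epsilon_k\bigl(|\xi|\one_{\{J<k\}}+2^{1-k}(2K)^K\one_{\{J=K\}}\bigr).
\]
For $t\geq0$ we have
\[
    \E\bigl[(|\xi|-t)_+\one_{\{J\geq k\}}\bigr]\leq\bigl(2^{1-k}-t(2K)^{-K}\bigr)_+=\E\bigl[(|X_k|-t)_+\one_{\{J\geq k\}}\bigr],
\]
so $\xi\preceq X_k$. Averaging over the other signs gives $v_kX_k\preceq\ip{X}{v}$ for every $k$. Thus $(\mathrm A_1)$ holds.

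Suppose that $(\mathrm B_C)$ holds with $C\leq K/2$. The derivation of \eqref{necessary} did not use independence of the coordinates. Apply it on $S=\{0,\dots,K\}$, with $\psi,\phi,f$ vanishing at $0$ and
\[
    \phi(k)=2^ke_k,\qquad\psi(k)=\|\phi(k)\|_\infty=2^k,\qquad f(k)=-(2K)^k/2 .
\]
Choosing $s=J$ when $\epsilon_0=1$, and $s=0$ otherwise, shows that $\E\max(\xi\psi+f)\geq K/4$. On the other hand $C2^k|X_k|+f(k)\leq2C(2K)^K\one_{\{J=K\}}$ for every $k\geq1$, so $\E\max(C\ip{X}{\phi}+f)\leq2C$. Hence $(\mathrm B_C)$ requires $C\geq K/8$, and independence cannot be dropped from Theorem \ref{general}.

We have not tried to optimize the factor $546$ and do not know its best value. We also do not know whether Theorem \ref{main}(ii) holds for $\lambda=0$ with a universal constant on the right.

\begin{thebibliography}{99}

\bibitem{BM} W.~Bednorz and R.~Martynek. Weak domination and convex order for Rademacher series. 2026, arXiv:2612.36381.

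\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{FR} D.~J.~Foster and A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. 2019, arXiv:1911.06468.

\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. 2025, arXiv:2512.18588.

\bibitem{KC} E.~M.~Khribch and B.-E.~Ch\'erief-Abdellatif. Convex order under a tail envelope. 2026, arXiv:2612.04017.

\bibitem{KW} S.~Kwapie\'n and W.~A.~Woyczy\'nski. \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser, 1992.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Lei} Y.~Lei, T.~Yang, Y.~Ying and D.-X.~Zhou. Generalization analysis for contrastive representation learning. 2023, arXiv:2302.12383.

\bibitem{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. 2016, arXiv:1605.00251.

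\bibitem{MZ} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4 (2003), 839--860.

\bibitem{ST} G.~Samorodnitsky and M.~S.~Taqqu. L\'evy measures of infinitely divisible random vectors and Slepian inequalities. \emph{Ann. Probab.} 22 (1994), 1930--1956.

\bibitem{Vitale} R.~A.~Vitale. Some comparisons for Gaussian processes. 2000, arXiv:math/0011093.

\bibitem{ZV} O.~Zatarain-Vera. A vector-contraction inequality for Rademacher complexities using $p$-stable variables. 2019, arXiv:1912.10136.

\bibitem{Zhao} G.~Zhao. Lata{\l}a's Sudakov minoration conjecture and the convex hull problem for log-concave vectors. Preprint, 2026, aiXiv:2612.07099.

\end{thebibliography}

\end{document}
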